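# Relative Keys in One Pass: The Price of Forgetting the Context

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relative key explains a prediction by a few features that determine it throughout a context of observed instances. We ask how short a perfectly conformant key can be when the client sees the context once, in arbitrary order, and cannot store it. Consider $n$ features, $T$ instances and $s$ bits of memory, where $n\le s\le (nT)^{1-\varepsilon}$ and $T\le 2^{n^{\varepsilon/50}}$ for a fixed $\varepsilon>0$. We prove that every randomized algorithm has approximation ratio
$$\Omega\!\left(\frac{\log^2 n\,\log T}{\log s\,(\log\log T)^2}\right),$$
even if it has unlimited time and answers only after the last instance. For memory polynomial in $n$, this matches the $O(\log n\log T)$ ratio of online key monitoring up to a factor $O((\log\log T)^2)$. We also determine the dependence on the key size when $T$ is polynomial in $n$ and $s\ge n^3$. If a key of size $k\le\log n$ exists, the best size that can be guaranteed is $\Theta(k^2)$. The results apply equally to one-pass hitting set, that is, to set cover with arriving elements.

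## 1 INTRODUCTION

A feature explanation of a prediction $M(x)$ is a set of features whose values in $x$ suffice for that prediction. An and Cao [2] proposed to require this only over a *context*, the instances on which a client has already seen the model's answers. The resulting *relative keys* need no access to the model. With a stored context of $T$ instances over $n$ features, a greedy algorithm finds a key within a factor $O(\log T)$ of the shortest, and exhaustive search finds the shortest.

For clients that cannot store their context, [2] offers an online algorithm with ratio $O(\log n\log T)$. That algorithm also meets a second requirement, *coherence*: it never removes a feature from its key. A client that is merely short of memory has more freedom. It may revise its key, keep a sample or a sketch, and search for as long as it likes.

**Example 1:** A bank wants to explain a denied application $x$. Two approved applications arrive. They differ from $x$ on {Income, Credit} and on {Income, Area}. The bank notes that {Income} is a key and discards them. Later come two approved applications that differ from $x$ only on Credit and only on Area.

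The shortest key is now {Credit, Area}. Yet the bank cannot drop Income. It would have made the same note had one of the discarded applications differed from $x$ on Income alone. □

A better note would repair this example. The question is whether that is always so: *can a compact summary of the context support much shorter keys than the online algorithm returns?*

We show that, in the worst case, a summary of size polynomial in $n$ cannot.

**The price of forgetting.** Fix $\varepsilon>0$ and assume $n\le s\le(nT)^{1-\varepsilon}$ and $T\le 2^{n^{\varepsilon/50}}$. A Boolean context occupies about $nT$ bits, so the memory $s$ may be almost as large as the context. Table 1 gives the resulting ratios.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $n\log n\le s\le\mathrm{poly}(n)$ | $\Omega\big(\frac{\log n\log T}{(\log\log T)^2}\big)$ | $O(\log n\log T)$, known |
| $T\le\mathrm{poly}(n)$, $s\ge n^3$, a key of size $k\le n^{\varepsilon/20}$ exists | $\Omega\big(\frac{\min\{k,\log^2n\}}{(\log\log n)^2}\big)$ | $O(\min\{k,\log^2 n\})$ |
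| The same, with $k\le\log n$ | $\Omega(k)$ | $O(k)$ |

**Table 1: One-pass approximation ratios, with unlimited time. The last two rows compare the output size with $k$.**

For example, a context of $n^{10}$ instances occupies about $n^{11}$ bits. The online algorithm achieves ratio $O(\log^2 n)$ with nearly linear memory. Raising the memory to $n^{10.9}$ bits, dropping coherence and allowing exponential time together gain at most a factor $O((\log\log n)^2)$.

**Contributions.**

- We formulate the one-pass problem and state bounds that hold both for finding a key and for estimating its size (Section 3).
- We introduce *exception trees* and turn them into memory lower bounds close to the size of the context (Section 4).
- We give matching bounds for short keys when $T$ is polynomial in $s$. The upper bound is a new algorithm that gives up coherence (Section 5).
- We construct exception trees that nearly attain the online ratio, which proves the main theorem (Section 6).

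The paper is theoretical, and the proofs are self-contained.

## 2 PRELIMINARY AND RELATED RESEARCH

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

**Relative keys.** Fix a model $M$, an instance $x$ and a context $\mathbf I$. A set $E\subseteq[n]$ is a *key for $x$ relative to $\mathbf I$* if every $y\in\mathbf I$ with $y[E]=x[E]$ has $M(y)=M(x)$. This is the case $\alpha=1$ of [2], and we treat only this case. It is also the dataset-based abductive explanation of Cooper and Amgoud [8], without the minimality requirement. We write $\mathrm{opt}$ for the least size of a key.

**Keys as hitting sets.** Each $y\in\mathbf I$ with $M(y)\ne M(x)$ has a nonempty *difference set* $\{i:y[i]\ne x[i]\}$. A set is a key exactly when it hits, that is, intersects, every difference set.

Conversely, every sequence of nonempty sets arises this way over Boolean features. Take $x=0^n$ and let the context consist of the indicator vectors of the sets. For any hitting set $B$, the predictions are produced by the conjunction "$y[i]=0$ for all $i\in B$". We therefore treat a context as a stream of sets.

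**Prior work.**

*(a) Online set cover.* The ratio $O(\log n\log T)$ comes from Alon et al. [1]. Korman [12] showed it optimal for polynomial-time online algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Levin [13] recently proved the unconditional bound $\Omega(\log n\log T/(\log\log n+\log\log T))$ for randomized online algorithms.

These bounds depend on purchases being irrevocable. Levin's hard streams are determined by a few short hidden paths, so a streaming algorithm could store the paths and answer optimally. Section 6 uses three ideas from [13]: a randomly colored binary tree, sets given by the boundaries of its subtrees, and a product over phases.

*(b) Bounded memory.* The closest result is due to Doron-Arad and Naor [9]. By a reduction from multiparty disjointness, they show that online algorithms with $\mathrm{poly}(n)$ memory have ratio $\Omega(n/\log n)$. Their streams have length $T=2^{\Theta(n)}$, so the bound reads $\Omega(\log T/\log\log T)$, and it does not cover streams of polynomial length. For such streams and memory $n^{1+\Omega(1)}$, we know of no earlier superconstant lower bound.

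*(c) Streaming covering.* Streaming set cover is usually studied with arriving covering sets [3, 4, 10], which here would mean receiving the context one feature at a time. For arriving constraints, there are multipass algorithms for the fractional problem [5] and one-pass algorithms for sets of bounded size [6].

Hiding the important part of an input until it has been forgotten is a standard technique [3]. Kapralov [11] used it to transfer an online lower bound for matching to streams. A hidden path whose solution serves every branch except the one taken also appears in online covering with delay [15].

## 3 RELATIVE KEYS WITH BOUNDED MEMORY

### 3.1 The Problem

A *one-pass algorithm* knows $x$, $M(x)$, $n$ and $T$. It reads at most $T$ instances with their predictions and retains at most $s$ bits between instances. For the lower bounds we also give it unlimited time, its position in the stream and a free random string.

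**Problem statement.** For $K\ge k\ge1$, the problem $\mathrm{Key}(k,K)$ is the following.

| | |
|---|---|
| **Input** | a stream of instances and predictions with $\mathrm{opt}\le k$ |
| **Output** | after the last instance, a key of size at most $K$, with probability at least $2/3$ |
| **Constraint** | one pass and $s$ bits of memory |

Its *decision version* asks to distinguish $\mathrm{opt}\le k$ from $\mathrm{opt}>K$ with probability at least $2/3$. An algorithm has *ratio* $\rho\ge1$ if it solves $\mathrm{Key}(k,\rho k)$ for every $k$.

**Admissible parameters.** Fix $\varepsilon\in(0,1)$ and put $\beta=\varepsilon/20$. We call $(n,T,s)$ *admissible* if $n$ is sufficiently large and
$$n\le s\le (nT)^{1-\varepsilon},\qquad T\le 2^{n^{\varepsilon/50}}.$$
Then $T\ge n^\varepsilon$, so $\log(nT)=\Theta(\log T)$. Hidden constants may depend on $\varepsilon$, and on the constant $d$ in Theorem 2.

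### 3.2 Complexity

All three lower bounds below also hold for the decision version.

**Theorem 1:** *(1) For admissible $(n,T,s)$, every one-pass algorithm with $s$ bits has ratio*
$$\Omega\!\left(\frac{\log^2 n\,\log T}{\log s\,(\log\log T)^2}\right).$$

*(2) There is a polynomial-time one-pass algorithm with $O(n\log\log n)$ bits and ratio $O(\log n\log T)$.* □

Part (1) is our main result. Part (2) is the known weight-doubling method [1, 2, 12], and Appendix A checks its memory bound.

The next theorem gives the dependence on the key size. In particular, the full loss already occurs for keys of size $\log n\log T$.

**Theorem 2:** *Let $(n,T,s)$ be admissible, with $s\le n^d$ for a constant $d$. Let $2\le k\le n^{\beta}$ and $\kappa=\min\{k,\lfloor\log n\log T\rfloor\}$. If $\mathrm{Key}(k,K)$ is solvable with $s$ bits, then $K=\Omega(k\kappa/\log^2\kappa)$.* □

For short keys and $T\le\mathrm{poly}(s)$, the following two bounds agree up to a constant.

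**Theorem 3:** *(1) Let $(n,T,s)$ be admissible and $k\le\log s$. If $\mathrm{Key}(k,K)$ is solvable with $s$ bits, then*
$$K=\Omega\!\left(k\Big(1+\frac{k\log n}{\log s}\Big)\right).$$

*(2) For large $n$, every $k\le n$ and every $s\ge n^3$, the problem $\mathrm{Key}(k,K)$ is solvable with $s$ bits for*
$$K=O\!\left(k\Big(1+\frac{k\log n}{\log s}\Big)\Big(1+\frac{\log T}{\log s}\Big)\right).\qquad\square$$

Table 1 follows from these theorems.

**Remark.** Both perfect conformity and the single pass matter. By a union bound, a $k$-set that hits a uniform sample of $O(k\log n/\eta)$ difference sets misses at most $\eta T$ of all of them, with high probability. As in Clarkson's sampling method [7], a second pass can store the missed sets and hit them with $k$ more features. Balancing $\eta$ gives a key of size $2k$ in two passes with $O(n\sqrt{Tk\log n})$ bits.

## 4 FROM EXCEPTION TREES TO MEMORY BOUNDS

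The hard streams come in rounds. Each round shows many batches of sets, and only later rounds reveal which batch was exceptional. One short key hits all the ordinary batches, while the exceptional batches together need a long key.

**Exception trees.** An *exception tree* with fan-out $S\ge2$, depth $p$, batch size $f$ and costs $(k_0,K_0)$ assigns a batch $F(j_1,\dots,j_\ell)$ of at most $f$ sets of features to each sequence in $[S]^\ell$, for $1\le \ell\le p$. For every leaf $J=(j_1,\dots,j_p)$ we require:

- **(T1)** Some set of at most $k_0$ features hits every set of $F(J_{<\ell},j)$, for all $\ell$ and all $j\ne j_\ell$.
- **(T2)** Hitting every set of $F(J_{\le1}),\dots,F(J_{\le p})$ takes at least $K_0$ features.

Applying (T1) to a leaf below a sibling shows that each single batch has a hitting set of size at most $k_0$. Hence all the sets are nonempty, and $K_0\le pk_0$.

**Lemma 4:** *Let $(n,T,s)$ be admissible and $h=\lceil2/\beta\rceil$. Suppose there is an exception tree on at most $n/2$ features with fan-out at least $s$, with $p,k_0\le n^\beta$, and with $f\le(nT)^{\varepsilon/2}$. If $k\ge2k_0$ and $\mathrm{Key}(k,K)$ or its decision version is solvable with $s$ bits, then $K\ge K_0/h$.*

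**Proof:** Keep only $S=\lceil sn^{6\beta-1}\rceil$ children of each node. Note that $2\le S\le s$. Put
$$U=\lfloor n/(2k_0)\rfloor\ge n^{1-\beta}/4,\qquad \pi=n^{-2\beta}.$$
For each batch, fix a hitting set $a_1,\dots,a_{k_0}$, allowing repetitions. Tag each set of the batch with an index $i$ such that the set contains $a_i$. Add new features $(\omega,i)$ for $\omega\in[U]$ and $i\in[k_0]$, which we call *waivers*. There are at most $n$ features in all.

*The streams.* Draw a uniform leaf $J$, a uniform $\omega^*\in[U]$, and matrices $b_1,\dots,b_p\in\{0,1\}^{S\times U}$ whose entries equal 1 with probability $\pi$. All these choices are independent. In round $\ell$, for every $j\in[S]$ and every $D\in F(J_{<\ell},j)$ with tag $i$, present
$$D\cup\{(\omega,i): b_\ell[j,\omega]=1\}.$$
Pad each batch to length $f$ with copies of $[n]$. This is the *null* distribution. The *planted* distribution is the same, except that $b_\ell[j_\ell,\omega^*]$ is set to 1 for every $\ell$. The stream has length
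$$pSf\le 2Tn^{7\beta}(nT)^{-\varepsilon/2}\le T.$$

*Their keys.* A planted stream has $\mathrm{opt}\le2k_0$. Indeed, the set from (T1) together with the waivers $(\omega^*,i)$, $i\in[k_0]$, is a key.

Call $\omega$ *light* if $b_\ell[j_\ell,\omega]=1$ for fewer than $h$ rounds $\ell$. An unplanted $\omega$ fails to be light with probability at most $(p\pi)^h\le n^{-2}$. So, with probability at least $1-1/n$, every $\omega$ is light in the null case, and every $\omega\ne\omega^*$ is light in the planted case.

Let $E$ be a key all of whose waivers have light $\omega$. Replace each waiver $(\omega,i)\in E$ by the features $a_i$ of those batches $F(J_{\le\ell})$ that have $b_\ell[j_\ell,\omega]=1$. The result has at most $h|E|$ features and hits all the batches in (T2). Thus
$$|E|\ge K_0/h. \tag{1}$$

*Indistinguishability.* We show that the pair ($\omega^*$, output) has almost the same law in the two cases. Let hybrid $\ell$ plant only in the rounds after $\ell$. Hybrid $0$ is the planted distribution, and hybrid $p$ is the null distribution.

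To compare hybrids $\ell-1$ and $\ell$, fix the algorithm's random string, $J_{<\ell}$ and $b_1,\dots,b_{\ell-1}$. These have the same law in both hybrids. They are independent of $z=(j_\ell,\omega^*)$, which is a uniform cell of $b_\ell$. The memory state $Y$ after round $\ell$ is now a function of $b_\ell$ alone. From $(z,Y)$, both hybrids generate ($\omega^*$, output) by the same random process.

Let $P$ be the law of $Y$ for an unplanted $b_\ell$, and let $P_z$ be its law given $b_\ell[z]=1$. The entries of $b_\ell$ are independent, so
$$\pi\sum_z \mathrm{KL}(P_z\|P)\le\sum_z I(Y;b_\ell[z])\le H(Y)\le s.$$
By the inequalities of Pinsker and Jensen, the total variation distance between the two laws of ($\omega^*$, output) is at most
$$\mathbb E_z\,\mathrm{TV}(P_z,P)\le\sqrt{s/(\pi SU)}\le2n^{-3\beta/2}.$$
Summing over the $p\le n^\beta$ rounds gives distance $o(1)$.

*Conclusion.* Suppose $K<K_0/h$. A decision algorithm accepts planted streams with probability at least $2/3$. By (1), it accepts null streams with probability at most $1/3+1/n$. This contradicts the distance bound.

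For a search algorithm, consider the event that the output has at most $K$ features and includes some $(\omega^*,i)$. By (1), its planted probability is at least $2/3-1/n$. In the null case the output is independent of $\omega^*$, so the probability is at most $K/U\le pk_0/U=o(1)$. This is again a contradiction. □

The search bound requires correctness only on planted streams. By Section 2, it therefore holds even when the model is promised to be a conjunction of at most $k$ features.

## 5 SHORT KEYS

We first build a simple exception tree (Section 5.1), and then give the matching algorithm (Section 5.2).

### 5.1 A Tree from a Code

**Proof of Theorem 3(1):** Since $K\ge k$, we may assume that $k\log n/\log s$ exceeds a large constant. Then $k$ does too. Let $k_0$ be the largest even integer not exceeding $\varepsilon k/2$, and put
$$w=\lceil4s^{2/k_0}\rceil,\qquad p=\lfloor\log n/(2\log w)\rfloor.$$
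As $k_0\le\log s$, we have $\log w\le5\log s/k_0$. Hence $p=\Omega(k\log n/\log s)$.

Greedily choose words in $[w]^{k_0}$ so that any two agree in fewer than $k_0/2$ positions. Each choice excludes at most $2^{k_0}w^{k_0/2}$ words, so we obtain at least $(w/4)^{k_0/2}\ge s$ words. They index the children of every node.

The features are the pairs $(u,\sigma)\in[k_0]\times[w]^p$. There are at most $k_0\sqrt n\le n/2$ of them. Given $j_1,\dots,j_\ell$, say that $(u,\sigma)$ *departs at $\ell$* if $\sigma_i=j_i[u]$ for all $i<\ell$ and $\sigma_\ell\ne j_\ell[u]$. For each $Q\subseteq[k_0]$ of size $k_0/2$, the batch $F(j_1,\dots,j_\ell)$ contains the set
$$\{(u,\sigma):u\in Q,\ (u,\sigma)\text{ departs at }\ell\}.$$

For (T1), take the $k_0$ features $(u,(j_1[u],\dots,j_p[u]))$. A word $j\ne j_\ell$ differs from $j_\ell$ somewhere in each $Q$, so these features hit all of $F(J_{<\ell},j)$.

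For (T2), a hitting set must contain, for each $\ell$, features departing at $\ell$ for more than $k_0/2$ values of $u$. A feature departs at most once, so we may take $K_0=pk_0/2$.

Finally, $f\le2^{k_0}\le(nT)^{\varepsilon/2}$ and $p,k_0\le\log(nT)\le n^\beta$. Lemma 4 gives $K=\Omega(pk)$. □

### 5.2 Choosing Features in Hindsight

**Algorithm.** Like the halving method [14], Algorithm 1 tracks the candidates that remain consistent with what it has stored. It stores a set only if the set eliminates a noticeable fraction of them. To hit the discarded sets, it samples candidates at the *end* of an epoch. By then every set discarded during the epoch is hit by almost all remaining candidates.

**ALGORITHM 1: One-pass keys under the promise $\mathrm{opt}\le k$**

Put $q=\lfloor s^{1/8}\rfloor$ and $g=\lceil\log(3T)/\log q\rceil$. At all times, $\mathcal H$ denotes the family of $k$-subsets of $[n]$ that hit every stored set. It is enumerated when needed and is not stored.

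1. Set $E\leftarrow\emptyset$ and $h_0\leftarrow\binom nk$.
2. When a difference set $D$ arrives, let $\mathcal H'$ consist of the members of $\mathcal H$ that hit $D$.
   - (a) If $|\mathcal H'|\ge(1-q^{-2})|\mathcal H|$, discard $D$ and go to the next set.
   - (b) If $|\mathcal H'|<h_0/q$, end the epoch: add to $E$ the features of $g$ independent uniform members of $\mathcal H$, and set $h_0\leftarrow|\mathcal H'|$.
   - (c) Store $D$.
3. After the stream, end the last epoch by adding $g$ independent uniform members of $\mathcal H$ to $E$. Return $E$.

**Proof of Theorem 3(2):** By the promise, $\mathcal H$ is never empty. Each stored set multiplies $|\mathcal H|$ by less than $1-q^{-2}$, so at most $q^2k\ln n$ sets are stored. The memory is at most $q^2kn\ln n+O(n)\le s^{11/12}\ln n+O(n)\le s$ bits.

Each execution of step 2(b) divides $h_0$ by more than $q$. There are thus at most $1+k\log n/\log q$ epochs, and each adds at most $gk$ features. This gives the size bound.

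The stored sets and the epochs do not depend on the random choices. Within an epoch, $h_0/q\le|\mathcal H|\le h_0$. Let $D$ be discarded in some epoch, and let $\mathcal H^*$ be the family sampled at its end. When $D$ arrived, at most $h_0/q^2\le|\mathcal H^*|/q$ candidates missed it. Since $\mathcal H^*$ is a subfamily of the candidates at that time, all $g$ samples miss $D$ with probability at most $q^{-g}\le1/(3T)$.

By a union bound, $E$ hits all discarded sets with probability at least $2/3$. The samples of step 3 hit all stored sets. □

Enumerating $\mathcal H$ takes $n^{O(k)}\mathrm{poly}(s)$ time. The algorithm thus shows what memory permits, without claiming to be fast.

## 6 THE FULL PRICE OF FORGETTING

In Section 5.1 each level uses up at least one bit of a feature's name, which limits the ratio to $\log n$. Levin's colored tree [13] fits about $\log T$ binary decisions into $O(\log\log T)$ bits of each name. An exception tree, however, needs $\log s$ bits per decision. Spelling these bits out along one colored tree would lose a factor $\log s$, and for $T\le\mathrm{poly}(s)$ that is the whole gain.

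We instead spread each decision over many colored trees, one bit per tree. Each set inspects only a few of these bits. Siblings that agree with the true path on the inspected bits are served by additional *name features*. The short key needs only the names of the true path, whereas any other name helps with very few of the exceptional sets.

### 6.1 The Construction

Let $(n,T,s)$ be admissible, and let $W$ be a positive integer.

**The code.** Put $N=8\lfloor(\log n)/4\rfloor$. Choose $\mathcal C\subseteq\{0,1\}^N$ with $|\mathcal C|=2^{N/8}\le n^{1/4}$ and pairwise Hamming distance at least $N/4$. The greedy method finds such a code, since a Hamming ball of radius $N/4$ has at most $2^{0.82N}$ points.

Put $r=\lceil8\log s/N\rceil$. Then $r=\Theta(\log s/\log n)$ and $rN\le10\log s$. The children of a node are the tuples $j=(j^1,\dots,j^r)\in\mathcal C^r$, so the fan-out is at least $s$. A *block* is a pair $u=(c,i)\in[r]\times[N]$, and $j[u]$ denotes the $i$th bit of $j^c$.

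**Parameters.** Put
$$m=512W^2,\qquad \Phi=\Big\lfloor\frac{\log n}{2\log m}\Big\rfloor,\qquad t=3\lceil\log(2N^2W^2)\rceil.$$
We assume
$$16rt\le W\le(\varepsilon/10)\log(nT).\tag{2}$$
Then $1\le\Phi\le N$ and $\Phi=\Theta(\log n/\log W)$.

**Colors.** Call a set of nonempty binary strings *closed* if it contains all nonempty prefixes of its members. The next lemma is essentially Lemma 3.4 of [13]. Appendix A proves it.

**Lemma 5:** *There is a coloring $\chi$ of the binary strings of lengths $1,\dots,2W$ with $m$ colors such that every closed set of $z\le2W^2$ strings has at least $z/2$ colors.* □

**Levels and routes.** The exception tree has depth $p=\Phi W$. We write a level as $\ell=(\varphi,\tau)$, with *phase* $\varphi\in[\Phi]$ and *step* $\tau\in[W]$, ordered lexicographically. Once phase $\varphi$ is complete, block $u$ has the *route*
$$R(u,\varphi)=j_{(\varphi,1)}[u]\cdots j_{(\varphi,W)}[u]\,0^W.$$
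Let $\Gamma(u,\varphi)$ be the set of colors of its $2W$ nonempty prefixes.

**Features.** There are two kinds.

- A *name feature* is a triple $(\ell,c,z)$, where $\ell$ is a level, $c\in[r]$ and $z\in\mathcal C$.
- A *color feature* is a tuple $(u,\gamma_1,\dots,\gamma_\Phi)$, where $u$ is a block and each $\gamma_\varphi\in[m]$. It is *live in phase $\varphi$* if $\gamma_\psi\in\Gamma(u,\psi)$ for all $\psi<\varphi$.

**Batches.** Consider a node $(j_1,\dots,j_\ell)$ with $\ell=(\varphi,\tau)$. The *wrong turn* of block $u$ is the string of length $\tau$ given by
$$v_u=j_{(\varphi,1)}[u]\cdots j_{(\varphi,\tau-1)}[u]\,\big(1-j_\ell[u]\big).$$
A *bush* at $u$ is a set $G_u$ of extensions of $v_u$ that contains every prefix of length at least $\tau$ of each of its members. We count $v_u$ as an extension of itself, and a bush may be empty.

The *boundary* $\partial G_u$ consists of the extensions of $v_u$ that lie outside $G_u$ and whose proper prefixes of length at least $\tau$ all lie in $G_u$. Thus the empty bush has boundary $\{v_u\}$. If $|G_u|<W$, all boundary strings have length less than $2W$, so they have colors.

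A *probe* is a tuple $(i_1,\dots,i_t)\in[N]^t$. It inspects the blocks $Q=[r]\times\{i_1,\dots,i_t\}$. The batch $F(j_1,\dots,j_\ell)$ has one set for each probe and each choice of bushes $(G_u)_{u\in Q}$ with $\sum_{u\in Q}|G_u|<W$. That set consists of:

- **(a)** the name features $(\ell,c,z)$ such that $z\ne j_\ell^c$ and $z$ agrees with $j_\ell^c$ at $i_1,\dots,i_t$;
- **(b)** the color features $(u,\gamma_1,\dots,\gamma_\Phi)$ with $u\in Q$ that are live in phase $\varphi$ and have $\gamma_\varphi\in\chi(\partial G_u)$.

Liveness refers only to completed phases, so the batch depends only on its node.

### 6.2 Analysis

**Lemma 6:** *Under (2), the construction is an exception tree with costs*
$$k_0=3rNW,\qquad K_0=\frac{\Phi NW^2}{8t}.$$
*It has at most $n^{0.55}$ features, and it satisfies $p\le k_0\le n^\beta$ and $f\le(nT)^{0.44\varepsilon}$.*

**Proof:** *Sizes.* We have $p\le NW\le k_0\le30\log^2(nT)\le n^\beta$, by admissibility. The number of features is
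$$rNm^\Phi+pr|\mathcal C|\le k_0\sqrt n\le n^{0.55}.$$
There are $N^t=(nT)^{o(1)}$ probes. For each probe, the sizes of its at most $rt$ bushes can be chosen in at most $2^{W+rt}$ ways. Bushes of size $z$ are binary trees with $z$ nodes, so there are at most $4^z$ of them. As $rt\le W$, we get $f\le N^t2^{4W}\le(nT)^{0.44\varepsilon}$.

*Property (T1).* Fix a leaf $J$. Let $B$ contain the names $(\ell,c,j_\ell^c)$ for all $\ell$ and $c$. For each block $u$ and each $\lambda\in[2W]$, let it also contain
$$e_{u,\lambda}=\big(u,\ \chi(R(u,1)_{\le\lambda}),\ \dots,\ \chi(R(u,\Phi)_{\le\lambda})\big),$$
where $R_{\le\lambda}$ is the prefix of $R$ of length $\lambda$. These color features are live in every phase, and $|B|\le r\Phi W+2rNW\le k_0$.

Take a set $D\in F(J_{<\ell},j)$ with $j\ne j_\ell$ and $\ell=(\varphi,\tau)$. Choose $c$ with $j^c\ne j_\ell^c$. If these two codewords agree on the probe of $D$, then $(\ell,c,j_\ell^c)\in D$ by (a).

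Otherwise $j[u]\ne j_\ell[u]$ for some inspected block $u$. The wrong turn $v_u$ of the node $(J_{<\ell},j)$ is then a prefix of the true route $R(u,\varphi)$. More than $W$ prefixes of this route extend $v_u$, while $|G_u|<W$. So there is a shortest such prefix outside $G_u$, and it lies in $\partial G_u$. If its length is $\lambda$, then $e_{u,\lambda}\in D$ by (b).

*Property (T2).* Fix a leaf $J$, and let $E$ hit all the batches $F(J_{\le\ell})$. Since $K_0\le N^2W^2$, we may assume $|E|<N^2W^2$. Let $X(u,\varphi)$ be the set of colors $\gamma_\varphi$ of those color features of $E$ that belong to block $u$ and are live in phase $\varphi$.

*Step 1: every level forces large bushes.* Fix $\ell=(\varphi,\tau)$. Let $G(u,\ell)$ consist of the extensions of $v_u$ of length at most $2W$ all of whose prefixes of length at least $\tau$ have colors in $X(u,\varphi)$. This is a bush. Put $g(u,\ell)=\min\{|G(u,\ell)|,W\}$.

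Choose a uniform probe. By the distance of $\mathcal C$, a given name feature satisfies (a) with probability at most
$$(3/4)^t\le2^{-t/3}\le\frac1{2N^2W^2}.$$
So, for at least half of the probes, no name feature of $E$ satisfies (a).

For each such probe we claim that $\sum_{u\in Q}g(u,\ell)\ge W$. Otherwise the bushes $G(u,\ell)$, $u\in Q$, have total size less than $W$ and define a set of the batch. By the definition of $G(u,\ell)$, no string in its boundary has a color in $X(u,\varphi)$. Then $E$ misses that set, a contradiction.

A block is inspected with probability at most $t/N$. Taking expectations over the probe gives
$$\sum_u g(u,\ell)\ge\frac{NW}{2t}.\tag{3}$$

*Step 2: large bushes have many colors.* Fix $u$ and $\varphi$. Take the $W$ shortest nonempty prefixes of $R(u,\varphi)$. For each $\tau\in[W]$, add the $g(u,(\varphi,\tau))$ shortest strings of $G(u,(\varphi,\tau))$, breaking ties arbitrarily.

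The strings added for $\tau$ first differ from the route at position $\tau$, so all these parts are disjoint. Their union is closed and has size $W+\sum_\tau g(u,(\varphi,\tau))\le2W^2$. By Lemma 5 it has at least half that many colors. Each of these colors lies in $\Gamma(u,\varphi)$ or in $X(u,\varphi)$, and $|\Gamma(u,\varphi)|\le2W$. Hence
$$|X(u,\varphi)\setminus\Gamma(u,\varphi)|\ge\frac12\sum_{\tau}g(u,(\varphi,\tau))-2W.$$
Sum over the $rN$ blocks, and use (3) and $W\ge16rt$:
$$\sum_u|X(u,\varphi)\setminus\Gamma(u,\varphi)|\ge\frac{NW^2}{4t}-2rNW\ge\frac{NW^2}{8t}.\tag{4}$$

*Step 3: the phases use different features.* Each triple $(u,\varphi,\gamma)$ with $\gamma\in X(u,\varphi)\setminus\Gamma(u,\varphi)$ comes from a color feature of $E$. That feature determines the triple: $u$ is its block, $\varphi$ is the first phase in which its color lies outside $\Gamma(u,\varphi)$, and $\gamma$ is that color. Summing (4) over the $\Phi$ phases therefore gives $|E|\ge K_0$. □

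### 6.3 The Lower Bounds

**Proof of Theorem 1(1):** Take $W=\lfloor(\varepsilon/10)\log(nT)\rfloor$. Then $t$ and $\log W$ are both $\Theta(\log\log T)$, and
$$\frac{W}{rt}=\Theta\!\left(\frac{\log n\,\log T}{\log s\,\log\log T}\right).\tag{5}$$
If $W\ge16rt$, apply Lemmas 4 and 6 with $k=2k_0$. The ratio is at least
$$\frac{K_0}{2hk_0}=\frac{\Phi}{48h}\cdot\frac W{rt}.$$
Since $\Phi=\Theta(\log n/\log\log T)$, this is the claimed bound.

If $W<16rt$, the right side of (5) is $O(1)$. As $\log s=O(\log T)$, it follows that $\log n/\log\log T=O(1)$ as well. The claimed bound is the product of these two quantities, so it holds because every ratio is at least 1. □

**Proof of Theorem 2:** Since $s\le n^d$, we have $r=O(1)$. Take $W=\lfloor\delta\kappa/\log n\rfloor$, where the constant $\delta>0$ is small enough that $6rNW\le\kappa$ and $\delta\le\varepsilon/10$. The upper inequality in (2) then holds. Let $C$ be a sufficiently large constant.

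*Case 1: $\kappa\ge C\log n\log\kappa$.* Here $t=O(\log\kappa)$ and $W\ge16rt$. Lemma 6 gives a tree with $2k_0\le\kappa$ and
$$K_0=\Omega\!\left(\frac{\log n}{\log\kappa}\cdot\log n\cdot\frac{\kappa^2}{\log^2n}\cdot\frac1{\log\kappa}\right)=\Omega\!\left(\frac{\kappa^2}{\log^2\kappa}\right).$$
Take $\nu=\lfloor k/\kappa\rfloor\le n^\beta$ copies on disjoint features, and unite their batches node by node. This gives an exception tree with costs $(\nu k_0,\nu K_0)$, where $2\nu k_0\le k\le n^\beta$. It has at most $n^{0.6}$ features and batch size at most $(nT)^{\varepsilon/2}$. Lemma 4 yields $K\ge\nu K_0/h=\Omega(k\kappa/\log^2\kappa)$.

*Case 2: $\kappa<C\log n\log\kappa$.* Since $T\ge n^\varepsilon$ and $n$ is large, this excludes $\kappa=\lfloor\log n\log T\rfloor$. So $\kappa=k$, and $k'=\min\{k,\lfloor\log n\rfloor\}$ is $\Omega(k/\log k)$. An algorithm for $\mathrm{Key}(k,K)$ also solves $\mathrm{Key}(k',K)$. Theorem 3(1) gives $K=\Omega(k'^2)=\Omega(k^2/\log^2k)$. □

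## 7 CONCLUSION

For admissible parameters and memory polynomial in $n$, the ratio $O(\log n\log T)$ is optimal among all one-pass algorithms up to a factor $O((\log\log T)^2)$. A client that must forget its context and wants perfect conformity therefore gains little, in the worst case, by giving up coherence or efficiency. Memory does help with short keys: for contexts of polynomial length, $s\ge n^3$ and $k\le\log n$, the best guaranteed size is $\Theta(k^2)$.

Two questions remain open. The first is whether the factor $(\log\log T)^2$ can be removed. The second concerns superpolynomial memory: our lower bound decreases as $\log s/\log n$ grows, and we have no algorithm that matches this decrease for general $k$.

## APPENDIX A: PROOFS

Both arguments here are known and are included for completeness.

### Proof of Theorem 1(2)

Give each feature the weight $w_i=2^{-\lceil\log n\rceil}$. When a difference set $D$ arrives, double all weights in $D$ for as long as $\sum_{i\in D}w_i<1$. The weights remain powers of two between $2^{-\lceil\log n\rceil}$ and 1, so they occupy $O(n\log\log n)$ bits.

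Fix a shortest key. Each doubling adds less than 1 to the total weight and doubles the weight of some feature of that key. Each feature is doubled at most $\lceil\log n\rceil$ times. The final total weight is thus at most $1+\mathrm{opt}\cdot\lceil\log n\rceil$.

At the end, select each feature independently with probability $\min\{1,w_i\ln(6T)\}$. Every difference set has weight at least 1, so it is missed with probability at most $1/(6T)$. By Markov's inequality, more than $6\ln(6T)(1+\mathrm{opt}\cdot\lceil\log n\rceil)$ features are selected with probability at most $1/6$. With probability at least $2/3$, the output is a key within this size bound. □

### Proof of Lemma 5

Color the strings independently and uniformly. Fix a closed set of size $z\le2W^2$ and expose its colors one at a time. Each color repeats an earlier one with conditional probability at most $2W^2/m=1/256$. Having fewer than $z/2$ colors requires more than $z/2$ repeats, which has probability at most $2^z\cdot256^{-z/2}=8^{-z}$.

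A closed set of size $z$, together with the empty string, is a binary tree with $z+1$ nodes. There are at most $4^z$ such trees. The probability that some closed set fails is therefore at most $\sum_{z=1}^{2W^2}2^{-z}<1$. □
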